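# Inverse-Linear Gap Dependence for Staged Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a staged multi-armed bandit, each of $n$ rounds has $l$ stages, with at most $A$ actions and $F$ feedback values per stage, and rewards depend on the whole history of the round. Suppose that rewards lie in $[0,1]$, that the learner sees the final reward and one stage reward per round, and that the myopically best action is determined by the stage and the latest feedback, with margin $\Delta$. The known regret bound against the myopic benchmark is $O(lF^2A\Delta^{-2}\ln n)$, up to an additive term, and requires knowing $\Delta$. Without knowing $\Delta$, we achieve
$$O\Big(lFA\ln n\cdot\min\big\{\Delta^{-2},\ \sqrt{lFA^{l-1}\ln A}\,/\Delta\big\}\Big),$$
even under drift that preserves the best actions and the margin. For stationary problems with $l\ge2$, $F\ge3$ and known $\Delta\le1/32$, the optimal worst-case coefficient of $\ln n$ is $lFA\min\{\Delta^{-2},A^{(l-1)/2}/\Delta\}$, up to a factor $O(l^2)$. In finite time, the power $F^{3/2}$ cannot be replaced by a smaller power valid for all $l$. Our algorithms use exponential computation.

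**Index Terms**—Staged multi-armed bandits, online learning, myopic benchmark, regret lower bounds, concept drift.

## 1 Introduction

Kanoun, Tekin, Atienza and van der Schaar [1] introduced staged multi-armed bandits (S-MAB) to schedule stream mining pipelines. A scheduler acts once per stage, receives feedback between stages, and competes with the *Best First* (BF) benchmark, which always takes the action with the largest expected partial reward. Their Theorem 1 shows that Feedback Adaptive Learning (FAL), tuned with the gap $\Delta$ and the horizon $n$, has regret at most
$$12\,lFAX\Delta^{-2}\ln n \tag{1}$$
plus a term independent of $n$. Here $X\ge F$ is the number of states.

The factor $\Delta^{-2}$ looks unavoidable. Identifying a BF action takes about $\Delta^{-2}\ln n$ trials, and one wrong action can ruin an entire round. However, a learner does not have to identify BF in order to match its reward. Our contributions are as follows:

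- We give an algorithm whose regret is $O(\Delta^{-1}\ln n)$ for every fixed $l,F,A$. Its bound also removes the factor $X$ from (1), up to an absolute constant. It needs no knowledge of $\Delta$ and tolerates drift that preserves the BF actions and their margin (Theorem 1).
- For stationary problems with $l\ge2$, $F\ge3$ and known $\Delta\le1/32$, we determine the optimal worst-case coefficient of $\ln n$ up to a factor $O(l^2)$. For small gaps it grows as $A^{(l+1)/2}$, roughly the square root of the number of action sequences (Theorem 2).
- We show that finite horizons are harder than this coefficient suggests. No exponent of $F$ below $3/2$ is valid for all $l$ in an inverse-linear bound (Theorem 3).

Section 2 reviews earlier work. Sections 3 and 4 define the problem. Section 5 presents the algorithm, Section 6 studies optimality, and Section 7 concludes. All proofs are in the supplemental material at the end.

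## 2 Motivation

### 2.1 Related Work

The closest successor of [1] is the episodic bandit model of Tekin and van der Schaar [2]. Their algorithm does not need the gap, but it assumes that mean rewards depend only on the step and the state. Its analysis allows order $\Delta^{-2}\ln n$ plays of each suboptimal action. Logarithmic regret against greedy benchmarks is also known for adaptive submodular bandits [3] and for online greedy learning [4]. These methods learn by identifying the greedy choices.

A second approach ignores the stage rewards. EXP4 [5], applied to all rules that map feedback to actions, has regret $O(\sqrt{nlFA^l\ln A})$, which is not logarithmic. Tajdini, Jain and Jamieson [6] interpolate between greedy and exhaustive search in submodular bandits, with rates polynomial in $n$. Our first lower bound adapts their device of raising a hidden solution together with its prefixes. Wang et al. [7] combine two feedback channels in one-stage bandits. General asymptotic theory [8], [9] expresses optimal logarithmic regret as the value of an optimization problem. We borrow its estimate, test and commit scheme.

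Our finite-time proof uses the log-barrier and self-bounding techniques of [10], [11], and a score estimator of REINFORCE type [12]. Our asymptotic proof uses an exploration design in the style of [13] and a moment bound related to implicit exploration [14].

### 2.2 Benefits of Combining Stage and Final Rewards

The following calculation is only intuition. Suppose that leaving the BF path costs $\epsilon$ per round. Stage rewards rule out the deviation at a cost of about $\epsilon\Delta^{-2}\ln n$. Final rewards rule out all of its $A^{l-1}$ continuations at a cost of about $A^{l-1}\epsilon^{-1}\ln n$. The smaller of these is at most their geometric mean, $A^{(l-1)/2}\Delta^{-1}\ln n$. The difficulty is to obtain this balance when $\epsilon$ is unknown and varies with the history.

## 3 System Model

A pipeline has $l$ stages. An action is a joint choice of tasks and resources for all streams, and a feedback is their joint status. Each stage has at most $A\ge2$ actions and at most $F$ feedback values. These are $l_{\max}$, $A_{\max}$ and $F_{\max}$ in [1].

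We let every action be available at every history. Dropped streams can make some actions infeasible, but in [1, footnote 3] the BF action is always feasible. To cover this case, replace an infeasible choice by a fixed feasible one and record reward $0$. Record $(1+Y)/2$ when a feasible choice earns $Y$. This changes our upper bounds only by constant factors.

## 4 A Staged Online Learning Framework

### 4.1 Problem formulation

The *history* at stage $i$ is $h_i=(f_0,a_1,f_1,\dots,a_{i-1},f_{i-1})$, and its *cell* is $c(h_i)=(i,f_{i-1})$. Action $a_i$ produces a stage reward $Y_i\in[0,1]$ with conditional mean $y(h_i,a_i)$. It also produces the next feedback, whose law may depend on $(h_i,a_i)$. The *path* of the round is $\tau=(h_l,a_l)$, and its reward is $Y_l$, with mean $y(\tau)$. We regard the null padding of partial histories in [1] as notation only.

Our algorithms observe $Y_l$ and at most one other stage reward per round. FAL likewise reads one partial reward in a round in which it explores. Our lower bounds hold even if all stage rewards are observed.

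Let $\Sigma$ be the finite set of deterministic history-dependent policies. Let $\Pi\subseteq\Sigma$ consist of those that depend only on the cell. Write $h\sim\sigma$ if $\sigma$ would take all the actions recorded in $h$, and use the same notation for paths. Let $P(h)$ be the product of the feedback probabilities along $h$, and put $P(\tau)=P(h_l)$. The value of $\sigma$ is $V(\sigma)=\sum_{\tau\sim\sigma}P(\tau)y(\tau)$.

For a history $h$ at stage $i$, summing over each sequence of remaining actions gives
$$\sum_{\tau\text{ extends }(h,a)}P(\tau)\le A^{l-i}P(h). \tag{2}$$

### 4.2 Myopic benchmark

BF selects $\arg\max_a y(h,a)$ at each history. An instance is *stationary* if its laws are the same in every round. We also allow the instance of round $t$, with value function $V_t$, to be chosen as a function of the earlier rounds. The regret is
$$R(n)=\mathrm E\sum_{t=1}^n\big(V_t(\mathrm{BF})-Y_{t,l}\big).$$

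## 5 Final and Stage Reward Learning (FSL): A learning algorithm for the S-MAB problem

FSL maintains a distribution $w$ on $\Pi$. Let $w(h)$, $w(h,a)$ and $w(\tau)$ be the weights of the policies consistent with $h$, $(h,a)$ and $\tau$. Put
$$D=3lF\ln A,\qquad \alpha=1-1/D,\qquad K=6DA^{l-1},\qquad \Lambda=7lFA\ln n.$$
For each cell $c$ and action $a$, define $s_{c,a}=\sum_{\pi(c)=a}w_\pi$ and $S_{c,a}=\sum_{\pi(c)=a}w_\pi^\alpha$. The regularizer is $\Phi=\Phi_1+\Phi_2+\Phi_3$, where
$$\Phi_1=\sum_\pi w_\pi\ln(|\Pi|w_\pi),\qquad \Phi_2=\sum_{c,a}\ln\frac1{s_{c,a}},\qquad \Phi_3=\sum_{c,a}\ln\frac e{S_{c,a}}.$$
The term $\Phi_3$ regularizes the policies that use a given action with a strength that does not vanish when that action becomes rare.

**Algorithm 1 (FSL).** Set $Z_0=1$. In round $t=1,\dots,n$:

1. Set $\beta_t=Z_{t-1}^{-1/2}$, $\lambda_t=\min\{16/\beta_t,\sqrt K\}$ and $\gamma_t=\beta_t/(40\lambda_t)$.
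2. Let $w=w_t$ minimize $\langle w,\sum_{j<t}g_j\rangle+\Phi(w)/\gamma_t$. Draw a policy from $w$ and play it, obtaining a path $\tau$.
3. Put $p_i(b)=w(h_i,b)/w(h_i)$ and $G_i=1-\sum_bp_i(b)^2$. Call stage $i$ *heavy* if $w(h_i)>1/2$.
4. Read the reward of at most one heavy stage, choosing stage $i$ with probability $q_i=(1-p_i(a_i))/2$. Put $\tilde Y_i=Y_i/q_i$ if it is read, and $\tilde Y_i=0$ otherwise.
5. For $\pi\in\Pi$, writing $c_i=c(h_i)$ and $b=\pi(c_i)$, define
$$\hat\ell(\pi)=\frac{(1-Y_l)\mathbf 1\{\tau\sim\pi\}}{w(\tau)},\qquad m_i(\pi)=\frac{\tilde Y_i\big(p_i(b)-\mathbf 1\{b=a_i\}\big)+\beta_tp_i(b)G_i}{s_{c_i,b}}.$$
6. Set $g_t=\hat\ell+\lambda_t\sum_{i\text{ heavy}}m_i$, $\ u_t=\sum_{i\text{ heavy}}G_i$ and $Z_t=Z_{t-1}+u_t/(80\Lambda)$.

Supplement A checks that the probabilities in step 4 sum to less than one.

**Setting the parameters of FSL:** The only inputs are $n,l,F,A$. The quantity $u_t$ measures the learner's indecision, and $\beta_t$ penalizes it. Once $\beta_t\le\Delta/2$, the advantage of the BF action in the stage rewards pays for this penalty.

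**The regret of FSL:** We need one assumption.

**Assumption 1.** There are $\pi^*\in\Pi$ and $\Delta\in(0,1]$ such that, in every round,
$$y\big(h,\pi^*(c(h))\big)\ge y(h,a)+\Delta\qquad\text{for all }h\text{ and all }a\ne\pi^*(c(h)).$$

Then $\pi^*$ is BF. Assumptions 1 and 2 of [1] imply this condition. They further require the whole ranking of actions to be strict and determined by the cell. We read $\Delta_{\min}$ in [1] as this margin between the best and second-best choices, following the description in its Theorem 1. If a smaller quantity is intended there, our upper bounds hold with that quantity as well.

**Theorem 1.** *Under Assumption 1, for every $n\ge2$, FSL satisfies*
$$R(n)\le 700\,\Lambda\min\Big\{\frac{16}{\Delta^2},\ \frac{\sqrt K}{\Delta}\Big\}=O\Big(\ln n\cdot\min\Big\{\frac{lFA}{\Delta^2},\ \frac{(lF)^{3/2}A^{(l+1)/2}\sqrt{\ln A}}{\Delta}\Big\}\Big).$$

The first term is (1) without $X$, up to a constant. The second lowers the exponent of $1/\Delta$ from two to one, and is the smaller term when $\Delta<16/\sqrt K$. Unlike FAL, FSL is not computationally efficient, since it keeps up to $A^{lF}$ weights.

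## 6 Optimality

### 6.1 The coefficient of $\ln n$

Define
$$\Gamma=lFA\min\Big\{\frac1{\Delta^2},\frac{A^{(l-1)/2}}{\Delta}\Big\},\qquad k=\min\big\{l,\ 1+\lceil2\log_A(1/\Delta)\rceil\big\}.$$
Algorithms in this section may know $n$ and $\Delta$.

**Theorem 2.**

*(a) There is an algorithm with $\limsup_nR(n)/\ln n\le16\Gamma$ on every stationary instance satisfying Assumption 1.*

*(b) Let $l\ge2$, $F\ge3$ and $\Delta\le1/32$. There is a finite family of stationary instances satisfying Assumption 1 with the following property. Every algorithm with $R(n)\le n^{o(1)}$ on all of them has*
$$\liminf_n\frac{R(n)}{\ln n}\ge\frac{\Gamma}{25600\,k^2}$$
*on one of them.*

The two bounds differ by $O(k^2)$. This is a constant when $l$ is fixed, and also when $A\ge\Delta^{-\kappa}$ for a fixed $\kappa>0$. For the four-stage pipeline of [1], the optimal coefficient has order $F\min\{A/\Delta^2,A^{5/2}/\Delta\}$.

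### 6.2 The number of feedbacks in finite time

The inverse-linear term has the factor $F$ in Theorem 2 but $F^{3/2}$ in Theorem 1. This difference is real.

**Theorem 3.** *Let $A=2$, $l\ge4$ and $r=l-2$. There is $c_l>0$ such that the following holds for all sufficiently large $m$. With $F=m+1$, $\Delta=m^{-1-1/(2r)}$ and $n=m^5$, every algorithm has*
$$R(n)\ge c_l\,m^{3/2-1/(2r)}/\Delta$$
*on some stationary instance satisfying Assumption 1.*

Since $\ln n=O(\ln F)$ here, no exponent $\eta<3/2$ permits a bound $C(l,A)F^\eta\,\mathrm{polylog}(n)/\Delta$ for all $l$.

The instances in Theorems 2(b) and 3 satisfy the stronger hypotheses of [1]. Their feedback laws depend only on the cell and the action, and their action rankings are strict and depend only on the cell.

## 7 Conclusion

For a pipeline of fixed size satisfying Assumption 1, matching the myopic benchmark costs $O(\Delta^{-1}\ln n)$. In the stationary regime of Theorem 2, the optimal coefficient is now known up to a factor $O(k^2)$. Two questions remain open. Our lower bounds treat the exponents of $A$ and $F$ separately, so they do not settle the joint finite-time rate. We also do not know whether Theorem 1 can be attained efficiently.

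## Supplemental Material

### A. Proof of Theorem 1

If $n<A$, the claim follows from $R(n)\le n$. Assume $n\ge A$. Let $\mathrm E_t$ condition on the past and on the instance of round $t$. We drop the index $t$ within a round.

**Preliminaries.** Hölder's inequality gives $s_{c,a}\le S_{c,a}\le e\,s_{c,a}^\alpha$. Thus each $\Phi_j$ is convex and nonnegative. The entropy term ensures that $w_t$ has full support. A history $h$ occurs with probability $P(h)w(h)$, and given $h_i$, the action has law $p_i$.

The heavy stages form an initial segment $1,\dots,j$. Therefore
$$\sum_{i\le j}(1-p_i(a_i))\le1-\ln w(h_j)<2.$$
So step 4 is well defined. Since $G_i\le2(1-p_i(a_i))$, we also have $u_t\le4$, and hence $Z_t\le1.01Z_{t-1}$.

Put $\varphi_t=\lambda_t\beta_t=\min\{16,\sqrt K\beta_t\}$. Both $\varphi_t$ and $\gamma_t$ are nonincreasing, and $\gamma_t\le1/40$.

Let $B_\Phi$ denote the Bregman divergence, and define
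$$\mathrm{St}_t=\sup_{w'}\big\{\langle w_t-w',g_t\rangle-B_\Phi(w',w_t)/\gamma_t\big\}.$$
Let $J_t$ be the objective in step 2, with $\gamma_{n+1}=\gamma_n$. Optimality of $w_t$ and $\Phi\ge0$ give
$$J_{t+1}(w_{t+1})\ge J_t(w_t)+\langle w_t,g_t\rangle-\mathrm{St}_t.$$
Summing, for every distribution $w^\circ$,
$$\sum_t\langle w_t-w^\circ,g_t\rangle\le\frac{\Phi(w^\circ)}{\gamma_n}+\sum_t\mathrm{St}_t. \tag{3}$$

**Lemma 1.** $\mathrm E_t\,\mathrm{St}_t\le\frac12\varphi_t\,\mathrm E_tu_t$.

*Proof.* We bound the stage rewards using $\Phi_2$ and the final reward using $\Phi_1+\Phi_3$.

*Stage rewards.* Fix a heavy stage $i$. Let $x_b$ be $\gamma\lambda$ times the numerator of $m_i$ at action $b$, so $x_b\ge-2\gamma\lambda\ge-1/2$. With $r_b=s'_{c_i,b}/s_{c_i,b}$, this stage contributes to $\gamma\,\mathrm{St}$ at most
$$\sum_b\big[(1-r_b)x_b-(r_b-1-\ln r_b)\big]\le\sum_b\big[x_b-\ln(1+x_b)\big]\le\sum_bx_b^2.$$
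We have $\sum_b(p_i(b)-\mathbf 1\{b=a_i\})^2\le2(1-p_i(a_i))^2$ and $\mathrm E_t[1-p_i(a_i)\mid h_i]=G_i$. It follows that
$$\mathrm E_t\Big[\sum_bx_b^2\,\Big|\,h_i\Big]\le2\gamma^2\lambda^2(4G_i+G_i^2)\le10\gamma^2\lambda^2G_i.$$
Different stages use different terms of $\Phi_2$. Their total contribution to $\mathrm E_t\mathrm{St}$ is therefore at most $10\gamma\lambda^2\mathrm E_tu=\frac14\varphi\,\mathrm E_tu$.

*Final reward, for one path.* Let
$$\xi=\sup_{w'}\{\gamma\langle w-w',\hat\ell\rangle-B_{\Phi_1+\Phi_3}(w',w)\}.$$
We claim that
$$\xi\le4\gamma^2(1-w(\tau))\quad\text{if }w(\tau)>\tfrac12, \tag{4}$$
$$\xi\le\min\{\gamma,\ e\gamma^2Ds_{c_i,a_i}/w(\tau)\}\quad\text{for every }i. \tag{5}$$

For (4), subtract a constant from $\gamma\hat\ell$ to obtain $-\theta\mathbf 1\{\tau\not\sim\pi\}$, where $0\le\theta\le2\gamma$. The divergence of $\Phi_1$ is the KL divergence. With $x=1-w(\tau)$, its variational formula gives
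$$\xi\le\ln(1+x(e^\theta-1))-\theta x\le\theta^2x.$$

For (5), put $r=w'(\tau)/w(\tau)$, so the linear term is at most $\gamma(1-r)_+\le\gamma$. Write $s=s_{c_i,a_i}$ and $S=S_{c_i,a_i}$. On the policies with $\pi(c_i)=a_i$, define $v_\pi=w_\pi^\alpha/S$ and $r_\pi=w'_\pi/w_\pi$. Then $v$ is a probability vector and $v_\pi\ge w_\pi/(es)$. The divergence of $-\ln S$ equals
$$-\ln\sum v_\pi r_\pi^\alpha+\alpha\sum v_\pi(r_\pi-1)\ \ge\ \sum v_\pi\psi(r_\pi),$$
where $\psi(z)=1-z^\alpha+\alpha(z-1)$. The function $\psi$ is convex and nonnegative. Also $\psi(z)\ge(1-z)_+^2/(4D)$, because $\psi''\ge1/(2D)$ on $(0,1]$. Keep only the policies consistent with $\tau$ and apply Jensen's inequality. The divergence is then at least $w(\tau)(1-r)_+^2/(4eDs)$. Maximizing over $r$ proves (5).

*Final reward, in expectation.* Define $\sigma\in\Sigma$ by $\sigma(h)\in\arg\max_aw(h,a)$, and put
$$\delta=\sum_{\tau\sim\sigma}P(\tau)(1-w(\tau))=\sum_{\tau\not\sim\sigma}P(\tau)w(\tau).$$
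For $\tau\sim\sigma$, (4) and (5) give $w(\tau)\xi\le(1-w(\tau))\gamma\min\{1,2e\gamma D\}$. These paths contribute at most $\delta\gamma\min\{1,\gamma K\}$ to $\mathrm E_t\xi$.

The other paths contribute at most $\gamma\delta$. For a second bound, apply (5) at their first departure from $\sigma$ and use (2). Their contribution is at most
$$e\gamma^2D\sum_iA^{l-i}\sum_{h\sim\sigma\text{ at stage }i}P(h)\big(1-s_{c(h),\sigma(h)}\big).$$
Every $\tau\sim\sigma$ through $h$ has $w(\tau)\le s_{c(h),\sigma(h)}$, so each inner sum is at most $\delta$. The display is thus at most $\gamma^2K\delta$. Altogether,
$$\mathrm E_t\xi\le2\delta\gamma\min\{1,\gamma K\}.$$

It remains to compare $\delta$ with $u$. Along a path $\tau\sim\sigma$, put $z_0=1$ and $z_i=w(h_i,a_i)$. Since $G_i\ge1-\max_bp_i(b)$,
$$\mathrm E_tu\ge\sum_{\tau\sim\sigma}P(\tau)\sum_{i:\,z_{i-1}>1/2}(z_{i-1}-z_i)\ge\sum_{\tau\sim\sigma}P(\tau)\min\{\tfrac12,1-z_l\}\ge\frac\delta2.$$
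Hence the final reward contributes at most $4\min\{1,\gamma K\}\mathrm E_tu$ to $\mathrm E_t\mathrm{St}$. For either value of $\lambda$ in step 1, $4\min\{1,\gamma K\}\le\varphi/4$. ∎

**The comparator.** Direct summation gives $\langle w,m_i\rangle=\beta G_i$, so
$$\langle w_t,g_t\rangle=1-Y_{t,l}+\varphi_tu_t.$$
Also $\mathrm E_t\hat\ell(\pi)=1-V_t(\pi)$. At a heavy stage, with $b=\pi(c_i)$,
$$\mathrm E_t[m_i(\pi)\mid h_i]=\frac{p_i(b)}{s_{c_i,b}}\Big(\sum_ap_i(a)y(h_i,a)-y(h_i,b)+\beta G_i\Big).$$
The first factor is at most $1/w(h_i)\le2$. Thus $\mathrm E_tg_t(\pi)\le1+4l\lambda_t$ for every $\pi$.

For $\pi=\pi^*$, Assumption 1 bounds the bracket by $-\Delta(1-p_i(b))+\beta G_i\le(\beta-\Delta/2)G_i$. Therefore
$$\mathrm E_tg_t(\pi^*)\le1-V_t(\pi^*)+2\varphi_t\mathbf 1\{\beta_t>\Delta/2\}\mathrm E_tu_t,$$
and the right side is nonnegative.

Let $w^\circ$ put mass $1-1/n$ on $\pi^*$ and spread the rest uniformly over $\Pi$. Its marginals are at least $1/(nA)$, so
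$$\Phi(w^\circ)+l\le2lFA(1+\ln(nA))\le\Lambda.$$
Since $1+4l\lambda_t\le l/\gamma_n$, the uniform part costs at most $l\,\mathrm E[1/\gamma_n]$ in total.

**Conclusion.** Let $T$ be the last round with $\beta_T>\Delta/2$. Taking expectations in (3) and using Lemma 1,
$$R(n)\le\mathrm E\Big[\frac\Lambda{\gamma_n}-\frac12\sum_t\varphi_tu_t+2\sum_{t\le T}\varphi_tu_t\Big].$$
Monotonicity of $\varphi_t$ gives
$$\frac\Lambda{\gamma_n}=40\Lambda\varphi_nZ_{n-1}\le40\Lambda\varphi_1+\frac12\sum_t\varphi_tu_t.$$
Finally, $Z_T\le4.04/\Delta^2$. Hence $\sum_{t\le T}u_t\le324\Lambda/\Delta^2$ and
$$\sum_{t\le T}\beta_tu_t=80\Lambda\sum_{t\le T}\frac{Z_t-Z_{t-1}}{\sqrt{Z_{t-1}}}\le80\Lambda\cdot2.005\sqrt{Z_T}\le\frac{324\Lambda}{\Delta}.$$
Combining these bounds gives $R(n)\le688\Lambda\min\{16/\Delta^2,\sqrt K/\Delta\}$. ∎

### B. Proof of Theorem 2(a)

Put $L=\ln n$ and $\epsilon=\min\{1,\Delta A^{(l-1)/2}\}$, so that $\Gamma=lFA\epsilon/\Delta^2$. Asymptotic notation refers to a fixed instance.

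To *fall back* means to run UCB1 on the arms $\Sigma$ for all remaining rounds. Its regret against $\max_\sigma V(\sigma)$ is $O(L)$ [15, Theorem 1].

**Estimation.** Play uniformly at random for $\lceil L^{3/4}\rceil$ rounds, reading a uniformly chosen stage reward. Form the empirical instance on the observed histories, and mark its quantities by hats. Choose $\hat\pi\in\Pi$ that is empirically greedy at every observed history. Fall back if a required estimate is missing, if no such policy exists, or if $\max_\sigma\hat V(\sigma)>\hat V(\hat\pi)+L^{-1/5}$.

Define
$$g(\sigma)=V(\hat\pi)-V(\sigma),\qquad d(\sigma)=\sum_{\tau\sim\hat\pi,\ \tau\not\sim\sigma}P(\tau).$$
We have $g=\mathcal L-\mathcal L_0$, where
$$\mathcal L(\sigma)=\sum_{\tau\sim\sigma,\ \tau\not\sim\hat\pi}P(\tau)(1-y(\tau)),\qquad \mathcal L_0(\sigma)=\sum_{\tau\sim\hat\pi,\ \tau\not\sim\sigma}P(\tau)(1-y(\tau)).$$

Call a pair $(c,a)$ with $a\ne\hat\pi(c)$ *cheap* if there are an observed history $h\sim\hat\pi$ in cell $c$ and a policy $\sigma\in\Sigma$ such that:

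- $\sigma(h)=a$, and $\sigma$ differs from $\hat\pi$ only at $h$ and its extensions;
- $\hat g(\sigma)\le\epsilon\hat P(h)$.

Let $\Pi'$ consist of the policies $\pi\in\Pi$ that use no cheap pair and have $\hat d(\pi)>0$. Splitting $\hat g$ and $\hat d$ according to the first history at which $\pi$ departs from $\hat\pi$ gives
$$\hat g(\pi)>\epsilon\hat d(\pi)\qquad(\pi\in\Pi'). \tag{6}$$
Since $\hat g\le\hat d$, the set $\Pi'$ is empty when $\epsilon=1$.

**An exploration design.** Let $\mathcal T$ be the set of observed paths consistent with some member of $\Pi'$ but not with $\hat\pi$. For $\tau\in\mathcal T$, let $\hat p(\tau)$ be the empirical probability that $\hat\pi$ visits the cell where $\tau$ first departs from it. Put $\mu(\tau)=\hat P(\tau)/\hat p(\tau)$. By (2), $\sum_{\mathcal T}\mu(\tau)\le lFA^l$.

Choose $\nu\in[0,\infty)^{\Pi'}$ to minimize
$$\sum_\pi\nu_\pi\hat g(\pi)-\sum_{\tau\in\mathcal T}\mu(\tau)\ln\nu(\tau),\qquad\text{where }\nu(\tau)=\sum_{\pi:\,\tau\sim\pi}\nu_\pi.$$
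A minimizer exists because $\hat g>0$ on $\Pi'$. The optimality conditions give $\sum_{\tau\in\mathcal T,\tau\sim\pi}\mu(\tau)/\nu(\tau)\le\hat g(\pi)$, with equality when $\nu_\pi>0$. Moreover, $\hat p(\tau)\le\hat d(\pi)$ whenever $\tau\sim\pi$, since $\pi$ and $\hat\pi$ disagree in that cell. With (6), we obtain
$$\sum_\pi\nu_\pi\hat g(\pi)\le lFA^l,\qquad \sum_{\tau\in\mathcal T,\ \tau\sim\pi}\frac{\hat P(\tau)}{\nu(\tau)}\le\frac{\hat g(\pi)^2}{\epsilon}. \tag{7}$$

**Tests.** Run the following three tests on fresh rounds. If all pass within $L^3$ rounds, commit to $\hat\pi$. Otherwise fall back.

(i) Play $\hat\pi$ for $\lceil L^2\rceil$ rounds. Pass if the paths seen are exactly those $\tau\sim\hat\pi$ with $\hat P(\tau)>0$, and their frequencies and mean final rewards are within $L^{-1/5}$ of $\hat P(\tau)$ and $\hat y(\tau)$.

(ii) For each cheap pair, take its $h$ and $\sigma$. Play each of $\sigma$ and $\hat\pi$ until $h$ has occurred $N=\lceil8L/\Delta^2\rceil$ times, reading the stage reward at $h$. Pass if, for every pair, the average under $\hat\pi$ exceeds that under $\sigma$ by at least $\Delta/2$.

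(iii) Play each $\pi\in\Pi'$ for $n_\pi=\lceil8L\nu_\pi/\epsilon\rceil$ rounds. Put $n(\tau)=\sum_{\pi:\tau\sim\pi}n_\pi$ and $\theta_\pi=4L/\hat g(\pi)$. Summing over all these rounds, form
$$W_\pi=\sum_t\mathbf 1\{\tau_t\in\mathcal T,\ \tau_t\sim\pi\}\ln\Big(1+\frac{\theta_\pi(1-Y_{t,l})}{n(\tau_t)}\Big).$$
Pass if $W_\pi\ge\theta_\pi(\hat{\mathcal L}(\pi)-\hat g(\pi)/2)$ for all $\pi\in\Pi'$.

**A harmful commitment has probability $O(1/n)$.** Condition on any outcome of the estimation step. By Hoeffding's inequality, outside an event of probability $o(1/n)$, passing (i) implies that the estimates on the paths of $\hat\pi$ have the correct support and error $o(1)$. There are three cases.

- If $\hat d(\pi^*)=0$, then $d(\pi^*)=0$, so $V(\hat\pi)=V(\pi^*)$.
- If $\pi^*$ uses a cheap pair, test (ii) passes with probability at most $e^{-N\Delta^2/8}\le1/n$.
- Otherwise $\pi^*\in\Pi'$, and (6) gives $\hat g(\pi^*)=\Omega(1)$.

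In the third case, independence and $1+x\le e^x$ give $\mathrm Ee^{W_{\pi^*}}\le e^{\theta_{\pi^*}\mathcal L(\pi^*)}$. So $W_{\pi^*}<\theta_{\pi^*}\mathcal L(\pi^*)+L$, except with probability $1/n$. Passing (iii) then implies $\mathcal L(\pi^*)>\hat{\mathcal L}(\pi^*)-\frac34\hat g(\pi^*)$. Since $\mathcal L_0=\hat{\mathcal L}_0+o(1)$, we get $g(\pi^*)>\frac14\hat g(\pi^*)-o(1)>0$. Thus $\hat\pi$ is better than BF.

Commitment therefore contributes at most $O(1)$ to the regret.

**The remaining cost.** Estimation costs $o(L)$. Let $\mathcal G$ be the event that all positive-probability histories were observed and all estimates have error at most $L^{-1/4}$. Then $\Pr(\mathcal G^c)\le e^{-\Omega(L^{1/4})}$, so testing and falling back on $\mathcal G^c$ cost $o(1)$.

On $\mathcal G$, for large $n$, $\hat\pi$ agrees with BF at every reachable history. If BF is not optimal in $\Sigma$, the algorithm falls back immediately, and its regret is at most $O(L)-\Omega(n)$. Assume now that BF is optimal.

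On $\mathcal G$, tests (i) and (ii) pass with probability $1-o(1)$, by Hoeffding's inequality. For (iii), apply $x-x^2/2\le\ln(1+x)\le x$ and (7) to get
$$\mathrm EW_\pi\ge\theta_\pi\big(\hat{\mathcal L}(\pi)-\hat g(\pi)/4-o(1)\big),\qquad \operatorname{Var}W_\pi=O(L).$$
The mean exceeds the threshold by $(1-o(1))L$, so Chebyshev's inequality shows that (iii) passes with probability $1-o(1)$. The tests have expected length $O(L^2)$. Hence falling back has probability $o(1)$ and costs $o(L)$.

Playing $\hat\pi$ costs nothing on $\mathcal G$. For each cheap pair, $\sigma$ is played at most $N/P(h)$ times in expectation, at regret at most $(\epsilon+o(1))P(h)$ per round. So test (ii) costs at most $(8+o(1))\Gamma L$.

Test (iii) is needed only if $\epsilon<1$, in which case $A^{l-1}=\epsilon^2/\Delta^2$. By (7), it costs at most $(8+o(1))lFA^lL/\epsilon=(8+o(1))\Gamma L$. ∎

### C. Proof of Theorem 2(b)

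Put $m=\lfloor(F-1)/2\rfloor$, $J=\lfloor l/k\rfloor$ and
$$\epsilon=\tfrac1{16}\min\{1,\Delta A^{(k-1)/2}\}=\tfrac1{16}\min\{1,\Delta A^{(l-1)/2}\}.$$
Note that $k\ge2$. Divide the first $Jk$ stages into $J$ consecutive blocks of length $k$.

**Feedback.** The actions are $0,\dots,A-1$. The feedback values are $\mathrm{main}(x)$ and $\mathrm{side}(x)$ for $x\in[m]$, and $\mathrm{off}$. The initial feedback is a uniformly random $\mathrm{main}(x)$.

At the first stage of a block, a nonzero action in $\mathrm{main}(x)$ starts a *detour*. The feedback is then $\mathrm{side}(x)$ for the rest of that block, and $\mathrm{off}$ afterwards. In all other cases it stays unchanged. A round has at most one detour.

**Rewards.** Rewards are Bernoulli and independent given the path. In the base instance, action $a$ has mean
$$\tfrac12+\Delta\mathbf 1\{a=0\}-\Delta a/A,$$
and the last stage has an additional $\epsilon$ if its feedback is a main value. BF always plays $0$. It is optimal, and every detour costs at least $\epsilon$.

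An alternative $\theta=(j,x,a_1,\dots,a_k)$, with $a_1\ne0$, specifies one detour in block $j$. Raise by $3\Delta$ the means of its $k$ cell–action pairs. Also add $2\epsilon$ to the final mean of paths that take exactly this detour.

If this block contains the last stage, the bonus goes to the action already ranked first. Otherwise it does not depend on the last action. So rankings remain strict and determined by the cell, with margin at least $\Delta$.

Under $\theta$, BF takes the specified detour from $\mathrm{main}(x)$ and is optimal for each initial feedback. A round starting from $\mathrm{main}(x)$ with no detour costs at least $\epsilon$.

**Information.** Let $N$ count the detours, and put $Q=Jm(A-1)\ge lFA/(16k)$. All means on reachable histories lie in $[1/4,3/4]$, where $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$. A raised pair therefore contributes at most $96\Delta^2$ to the divergence, and the final bonus contributes at most a further $43\epsilon^2$.

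Choose $\theta$ uniformly. A given detour uses on average at most $k/Q$ raised pairs, and equals $\theta$ with probability $A^{1-k}/Q$. Other rounds contribute nothing. By the chain rule, some $\theta$ satisfies
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{96k\Delta^2+43\epsilon^2A^{1-k}}Q\,\mathrm E_0N\le\frac{100k\Delta^2}{\epsilon Q}R_0(n). \tag{8}$$

Let $\mathcal E=\{N\ge n/(4m)\}$. The feedback $\mathrm{main}(x)$ starts at least $n/(2m)$ rounds, except with probability $e^{-n/(8m)}$. Thus
$$R_0(n)\ge\frac{\epsilon n}{4m}\mathbb P_0(\mathcal E),\qquad R_\theta(n)\ge\frac{\epsilon n}{4m}\mathbb P_\theta(\mathcal E^c)-1.$$
The Bretagnolle–Huber inequality [16, Theorem 14.2] states that $\mathbb P_0(\mathcal E)+\mathbb P_\theta(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)}$. Combining it with (8),
$$R_0(n)\ge\frac{\epsilon Q}{100k\Delta^2}\ln\frac{\epsilon n}{8m\,(1+R_0(n)+\max_\theta R_\theta(n))}.$$
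The prefactor is at least $\Gamma/(25600k^2)$. By hypothesis, the logarithm is $(1-o(1))\ln n$. ∎

### D. Proof of Theorem 3

We use the second-moment method for testing mixtures [17]. Put $T=m^2$ and $\epsilon=1/(80\cdot2^r\sqrt m)$. Then $T\Delta^2=m^{-1/r}$ and $64\epsilon^2T=m/(100\cdot4^r)$.

**Instances.** Actions are $\pm1$, and $f_0$ is uniform on $[m]$. After $a_1=1$, all feedbacks equal an extra symbol $\circ$. After $a_1=-1$, called a detour, $f_1,\dots,f_r$ are independent and uniform on $[m]$, and $f_{r+1}=\circ$.

Draw independent uniform signs $\sigma_j(x)$ for $j\in[r]$ and $x\in[m]$. Rewards are Bernoulli and independent given the path. In the base instance, action $a$ has mean $(1+\Delta a\sigma_j(x))/2$ in cell $(j+1,x)$, and $(1+\Delta a)/2$ in all other cells. The final mean has an additional $\epsilon$ if $a_1=1$.

Alternative $z\in[m]$ raises the mean of action $-1$ in cell $(1,z)$ by $2\Delta$. It also adds $2\epsilon\prod_{j=1}^ra_{j+1}\sigma_j(f_j)$ to the final mean of detours from $z$.

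All these instances have margin $\Delta$, and BF is optimal for each $f_0$. In the base instance, every detour costs at least $\epsilon$. In alternative $z$, every round with $f_0=z$ and no detour costs at least $\epsilon$. Probabilities below average over $\sigma$.

**An event in the base instance.** Suppose the average base regret is at most $\epsilon mT/200$. Then the expected number of detours is at most $mT/200$. Choose $z$ from which at most $T/200$ detours start in expectation.

Let $\mathcal E$ be the event that at most $T$ detours start from $z$, and that no cell $(j+1,x)$ with $j\in[r]$, $x\in[m]$ is visited more than $T$ times. Markov's inequality, and a Chernoff bound for the first $\lfloor mT/2\rfloor$ detours, give
$$\mathbb P_0(\mathcal E)\ge1-\tfrac1{100}-\tfrac1{200}-rme^{-T/6}\ge0.9$$
for large $m$.

**Simulation from tables.** Draw the following in advance:

1. For each cell $(j+1,x)$, draw $T$ signs of mean $\Delta\sigma_j(x)$. Multiplying the next sign by the action gives $2Y-1$ in that cell.
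2. Draw $T$ first-stage rewards for detours from $z$.
3. Draw $T$ tuples $(f_1,\dots,f_r,\zeta)$ for those detours. The sign $\zeta$ has mean $0$ in the base instance and $8\epsilon\prod_j\sigma_j(f_j)$ in the alternative.

On a detour from $z$, generate $2Y_l-1$ by a fair choice between $\zeta\prod_ja_{j+1}$ and a fresh sign of mean $2\Delta a_l$. All other randomness is independent of the tables and has the same law in both cases. The event $\mathcal E$ says that no table is overdrawn. So $|\mathbb P_0(\mathcal E)-\mathbb P_z(\mathcal E)|$ is at most the total variation distance between the laws of the tables.

Table 1 has the same law in both cases. Table 2 is independent of the others and has divergence $O(T\Delta^2)=o(1)$. For table 3, conditional on table 1, direct expansion gives
$$1+\mathrm E\chi^2=\mathrm E\Big(1+64\epsilon^2\prod_{j=1}^rH_j\Big)^T,\qquad H_j=\frac1m\sum_x\sigma_j(x)\sigma'_j(x),$$
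where $\sigma$ and $\sigma'$ are independent draws from the posterior given table 1.

After averaging over table 1, the products $\sigma_j(x)\sigma'_j(x)$ are i.i.d. signs. Their mean $q$ is the expected squared posterior mean of one sign $\sigma_j(x)$. Its $T$ samples carry mutual information at most $T\Delta^2$, so Pinsker's inequality gives $0\le q\le2m^{-1/r}$. Since $r\ge2$,
$$\Big|\prod_jH_j\Big|\le\frac1r\sum_j|H_j|^r\le\frac{4^r}r\sum_j\Big(\frac1m+(H_j-q)^2\Big).$$
The variable $\sqrt m(H_j-q)$ is $1$-sub-Gaussian. By convexity of the exponential,
$$1+\mathrm E\chi^2\le e^{0.01}\,\mathrm Ee^{m(H_1-q)^2/100}\le\frac{e^{0.01}}{\sqrt{0.98}}<1.021.$$
The total variation distance is thus at most $\frac12\sqrt{0.021}+o(1)<0.1$. Therefore $\mathbb P_z(\mathcal E)\ge0.8$.

**Conclusion.** With probability $1-o(1)$, at least $m^4/2$ rounds start from $z$. For large $m$, the average regret under alternative $z$ is therefore at least $0.7\epsilon(m^4/2-T)\ge\epsilon mT$. Whether or not our supposition on the base regret holds, some instance has regret at least
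$$\frac{\epsilon mT}{200}=\frac{1}{16000\cdot2^r}\cdot\frac{m^{3/2-1/(2r)}}{\Delta}.\qquad∎$$
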